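# Backward Maps for Graphical Models without Covariance Sparsity or Variational Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The elementary estimators of Yang, Lozano and Ravikumar threshold a proxy backward map of the empirical sufficient statistics, so they are only as accurate as that proxy. Their Gaussian proxy needs an approximately sparse covariance matrix, and their discrete proxy has a bias that does not vanish with the sample size $n$. We construct proxies of the same statistics that have neither defect and attain the optimal entrywise rate $\sqrt{\log p/n}$ in dimension $p$.

For Gaussian models we give a closed-form map that works for every well-conditioned model of bounded degree. For discrete models we give two polynomial-time maps. The first works at every temperature when $\log p\lesssim n\lesssim\sqrt p$, although inverting the moment map is NP-hard. The second works for all $n\gtrsim\log p$ under Dobrushin's condition with weak individual couplings. In that regime we prove that the exact backward map is entrywise Lipschitz, with a constant independent of the dimension and the degree.

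## 1 Introduction

Markov random fields (MRFs) describe the conditional independences among $p$ variables by a graph. A sparse graph can be estimated from far fewer than $p$ samples. For Gaussian models this is usually done by regularized convex programs, possibly followed by debiasing [2, 3, 4]. For discrete models, nodewise methods succeed at every temperature with $O(\log p)$ samples [5, 6, 7, 8], but they need the individual samples.

Yang, Lozano and Ravikumar [1] proposed a simpler design. They compute the empirical sufficient statistics $\widehat\phi$, apply a proxy $\mathcal B^*$ for the map from moments to parameters, and soft-threshold. Their main theorem bounds the error of the result in terms of $\|\mathcal B^*(\widehat\phi)-\theta^*\|_\infty$. Its reach therefore depends on the available proxies, and these have remained limited.

In the Gaussian case, later elementary estimators keep the proxy of [1] and its sparse-covariance assumption [9, 10]. The closed-form graphical Lasso solution of [11] is exact for acyclic thresholded graphs and approximate otherwise.

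In the discrete case, inverting the moment map is NP-hard [12, 13]. Jayakumar et al. [14] avoid this obstacle by enlarging the input. For Ising models of width $\Lambda$, they reach accuracy $\varepsilon$ from moments of order $O(\Lambda+\log(1/\varepsilon))$, in time $p^{O(\Lambda+\log(1/\varepsilon))}$. They ask what lower orders can achieve. For general graphs, the guarantees we know that use only pairwise moments and $O(\log p)$ samples need bounded degree and a sufficiently high temperature [15, 16, 17].

This leads to our question: *for which graphical models is there an efficient proxy backward map whose only error is sampling error?* We answer it in three settings, each with entrywise error $O(\sqrt{\log p/n})$.

| Models | Assumptions | Sample size | Computation |
|---|---|---|---|
| Gaussian (Theorem 2) | bounded eigenvalues and degree | $n\gtrsim\log p$ | closed form |
| Discrete (Theorem 3) | any bounded width | $\log p\lesssim n\lesssim\sqrt p$ | polynomial time |
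| Discrete (Theorem 4) | width below one, weak couplings, marginals bounded below | $n\gtrsim\log p$ | polynomial time |

Each construction rests on one observation.

- Every Gaussian edge is witnessed by a short path of marginal correlations, and one matrix inversion sums over all such paths.
- In high dimensions, the pairwise counts of a discrete sample determine the sample itself through linear algebra.
- The bias of mean-field inversion varies slowly with the parameters, so it can be estimated and subtracted.

The results have limits. Only the Gaussian map is in closed form, and its required sample size has a factor exponential in $d\log(d\kappa)$, for degree $d$ and eigenvalue bound $\kappa$. Our assumptions replace those of [1] and are not implied by them. The paper is theoretical and reports no experiments.

## 2 Background and Problem Setup

We observe $n$ independent samples from $\mathbb P(x;\theta^*)=\exp\{\langle\theta^*,\phi(x)\rangle-A(\theta^*)\}$, with $p\ge2$. Write $\mu^*=\mathbb E\phi(X)$, and let $\widehat\phi$ be its empirical counterpart. A proxy backward map sees the data only through $n$ and $\widehat\phi$. The graph is unknown, so $\phi$ includes all pairs. The constants in our conditions are taken as known.

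For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $|||\cdot|||$ is the largest absolute row sum. Each pair $s<t$ carries a parameter block $\theta_{st}$ with a norm $|\theta_{st}|$. For $1\le q\le\infty$, let $\|\theta\|_{q,E}$ be the $\ell_q$ norm of $(|\theta_{st}|)_{s<t}$. Block soft-thresholding is
$$[\mathcal S_\lambda(\bar\theta)]_{st}=(1-\lambda/|\bar\theta_{st}|)_+\,\bar\theta_{st}.$$
It minimizes $\|\theta\|_{1,E}$ subject to $\|\theta-\bar\theta\|_{\infty,E}\le\lambda$.

### 2.1 The Existing Proxies

Theorem 1 of [1] concerns a parameter with $k$ nonzero entries and a threshold $\lambda_n\ge\|\mathcal B^*(\widehat\phi)-\theta^*\|_\infty$. It gives errors $2\lambda_n$, $4\sqrt k\lambda_n$ and $8k\lambda_n$ in $\ell_\infty$, $\ell_2$ and $\ell_1$. It is applied to two families.

**Gaussian Graphical Models.** Here $X\sim N(0,\Sigma^*)$, the parameter is $\Theta^*=(\Sigma^*)^{-1}$, and the statistic is $S=\frac1n\sum_iX^{(i)}X^{(i)\top}$. The proxy of [1] inverts a thresholded $S$. Its analysis assumes $\max_i\sum_j|\Sigma^*_{ij}|^q\le c_0$ for some $q<1$, and needs $n\gtrsim c_0^{2/(1-q)}\log p$.

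This can be very restrictive. Let $\Theta^*$ be the identity minus $1/32$ times the adjacency matrix of a complete 64-ary tree of depth $L$. Its eigenvalues lie in $[1/2,3/2]$. The root has covariance at least $32^{-L}$ with each of the $64^L$ leaves. Hence $c_0\ge(64^L)^{1-5q/6}$, and the requirement becomes $n\gtrsim p^2$ for every $q$.

**Discrete Graphical Models.** Here $X\in[m]^p$ and
$$\mathbb P(x)\propto\exp\Big\{\sum_s\theta_s(x_s)+\sum_{s<t}\theta_{st}(x_s,x_t)\Big\}.$$
The statistic $\widehat\phi$ lists the empirical singleton and pairwise marginals. We put $\theta_{ts}=\theta_{st}^\top$, and make the parameters identifiable by setting $\theta_s(m)=\theta_{st}(m,\cdot)=\theta_{st}(\cdot,m)=0$. The block norm is
$$|W|=\tfrac14\max_{j,j',l,l'}|W(j,l)-W(j',l)-W(j,l')+W(j',l')|.$$
It satisfies $|W|\le\|W\|_\infty\le4|W|$. For an Ising model with $\pm1$ spins and couplings $J_{st}$, we have $|\theta_{st}|=|J_{st}|$.

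The proxy of [1] is a weighted marginal log odds ratio. Its error bound is $\epsilon+O(\sqrt{\log p/n})$, where $\epsilon$ is its error at $\mu^*$. This bias appears even on a zero-field Ising chain. A non-edge at distance two receives its weight times $\operatorname{atanh}(\tanh^2J)$.

## 3 Elementary Estimators with a Corrected Proxy

We allow the proxy to depend on a current estimate, so that it can correct its own bias. Fix $\eta\ge0$, $0\le\gamma<1/2$ and $\lambda_0\ge\frac12\|\theta^*\|_{\infty,E}$.

**Corrected Estimation:**
$$\theta^0=0,\qquad\lambda_{i+1}=\eta+2\gamma\lambda_i,\qquad\theta^{i+1}=\mathcal S_{\lambda_{i+1}}\big(\mathcal B^*(\widehat\phi;\theta^i)\big).\tag{1}$$

With $\gamma=0$ and one step, this is the estimator of [1]. Sections 4 and 5 use that case.

### 3.1 Statistical Guarantees

**(C-Sparsity)** Exactly $k$ of the blocks $\theta^*_{st}$ are nonzero.

**(C-Contract)** Whenever $|\theta_{st}|\le|\theta^*_{st}|$ for all $s<t$,
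$$\|\mathcal B^*(\widehat\phi;\theta)-\theta^*\|_{\infty,E}\le\eta+\gamma\|\theta-\theta^*\|_{\infty,E}.$$

**Theorem 1.** *Assume* (C-Sparsity) *and* (C-Contract), *and let $\widehat\theta=\theta^T$ with $T\ge1$. Then $\lambda_T\le\eta/(1-2\gamma)+(2\gamma)^T\lambda_0$, and:*

*(A) $\|\widehat\theta-\theta^*\|_{q,E}\le2k^{1/q}\lambda_T$ for all $1\le q\le\infty$.*

*(B) $\widehat\theta$ has no false edges, and it contains every edge with $|\theta^*_{st}|>2\lambda_T$.*

**Remarks.** Theorem 1 is elementary. The substance of the paper is the construction of proxies with $\eta=O(\sqrt{\log p/n})$. That order is optimal even for graphs with one edge, by the usual Fano argument (see [18]). Iterated bias correction goes back at least to Kuk [19]. Lewis, Tang and Wright [17] also interleave a moment-matching iteration with rounding.

## 4 A Closed-form Estimator for Gaussian Graphical Models

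**(C-Eigen)** The eigenvalues of $\Sigma^*$ lie in $[1/\kappa,\kappa]$. Each row of $\Theta^*$ has at most $d$ nonzero off-diagonal entries, where $d\ge1$.

Let $\delta>0$ bound $\|S-\Sigma^*\|_\infty$. We use thresholding only to decide which submatrices of $S$ to invert. Define
$$W_{ij}=S_{ij}^2\,\mathbf 1\{|S_{ij}|>2\delta\},\qquad R=\Big(I-\frac{W}{8\kappa^2}\Big)^{-1},\qquad N_i=\{j:R_{ij}\ge4\kappa\delta\}.$$
The squares matter here. The rows of $\Sigma^*$ can be large in $\ell_1$, but they are always bounded in $\ell_2$.

Let row $i$ of $U$ be the row of $(S_{N_iN_i})^{-1}$ indexed by $i$, padded with zeros. Put $K=200\,d\,18^d(d!)^2\kappa^{4d+8}$.

**Gaussian Proxy:**
$$\bar\Theta=U+U^\top-USU^\top,\qquad\widetilde\Theta=\mathcal S_{K\delta}(\bar\Theta),\qquad\mathcal B^*(S)=2\widetilde\Theta-\widetilde\Theta S\widetilde\Theta.\tag{2}$$

In (2), thresholding also acts on the diagonal. The number of stages does not depend on any parameter of the problem.

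**Comparison with related work.** The quadratic corrections in (2) are the debiasing step of Janková and van de Geer [4]. Debiased estimators reach the same rate with polynomial dependence on $d$ [3, 4], but they start from the solutions of convex programs. The new element is the closed-form initial matrix $U$. Its analysis uses the path expansion of an inverse matrix, familiar from Jones and West [20]. Graphlet screening [21] likewise uses connectivity in a thresholded Gram matrix to overcome signal cancellation.

### 4.1 Convergence Rates

**Theorem 2.** *Assume* (C-Eigen). *Let $S$ be any symmetric matrix with $\|S-\Sigma^*\|_\infty\le\delta\le1/(4\kappa)$. Then* (2) *is well defined, $\|\bar\Theta-\Theta^*\|_\infty\le K\delta$, and*
$$\big\|\mathcal B^*(S)-\Theta^*+\Theta^*(S-\Sigma^*)\Theta^*\big\|_\infty\le16\kappa dK^2\delta^2 .$$

**Corollary 1.** *Assume* (C-Sparsity) *and* (C-Eigen). *Set $\delta=C_0\kappa\sqrt{\log p/n}$, where $C_0$ is a sufficiently large absolute constant. If $n\ge(16C_0\kappa^2dK^2)^2\log p$, then with probability at least $1-2p^{-2}$ the estimator $\widehat\Theta=\mathcal S_{2\delta}(\mathcal B^*(S))$ has no false edges and satisfies*
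$$\|\widehat\Theta-\Theta^*\|_{q,E}\le4C_0\kappa\,k^{1/q}\sqrt{\frac{\log p}{n}}\qquad(1\le q\le\infty).$$

Neither covariance sparsity nor incoherence is assumed. The tree of Section 2.1 now needs $O(\log p)$ samples. The leading constant also loses the factor $|||\Theta^*|||^2$ present in Corollary 1 of [1].

## 5 Discrete Markov Random Fields at Any Temperature

**(C-Width)** $\max_s\big(\|\theta^*_s\|_\infty+\sum_{t\ne s}|\theta^*_{st}|\big)\le\Lambda$.

Here $\Lambda$ is an arbitrary constant and the degree is unrestricted. The condition implies
$$\mathbb P(X_s=j\mid X_{-s})\ge\rho\quad\text{for all }s,j,\tag{3}$$
with $\rho=e^{-8\Lambda}/m$.

The proxy first recovers the sample. Let $Y\in\{0,1\}^{n\times pm}$ have entries $Y_{i,(s,j)}=\mathbf 1\{X^{(i)}_s=j\}$. The matrix $G=Y^\top Y$ can be read off from $n\widehat\phi$.

**Decoding:**

1. Choose a set $\mathcal I$ of $n$ linearly independent rows of $G$. Put $y_s=G_{\mathcal I,(s,1)}$ and $y'_s=\sum_{j\ge2}G_{\mathcal I,(s,j)}$.
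2. Solve the linear equations $y_s^\top My'_s=0$, $s\in[p]$, for a symmetric $n\times n$ matrix $M$. Choose a solution for which $MG_{\mathcal I\mathcal I}$ has distinct eigenvalues.
3. For each of its $n$ eigendirections $v$, output $v^\top G_{\mathcal I,\cdot}$, scaled to have entries in $\{0,1\}$.

If a step fails, the proxy returns zero. Otherwise, put the decoded samples in random order and split them into two halves.

On the first half, estimate the log odds
$$f_{sj}(x)=\theta^*_s(j)+\sum_{t\ne s}\theta^*_{st}(j,x_t)$$
of $j$ against $m$. Do this by logistic regression on the samples with $X_s\in\{j,m\}$. The covariates are a constant and the indicators of the other variables, and the coefficients are constrained to have $\ell_1$ norm at most $4m\Lambda$. Call the result $\widehat f_{sj}$, and set $\widehat f_{sm}=0$.

Let $x^{t\to m}$ be $x$ with coordinate $t$ set to $m$. For a pair $s<t$, let $w_{jl}$ be the average over the second half of
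$$\mathbf 1\{X_s=j,X_t=l\}\exp\{-\widehat f_{sj}(X^{t\to m})-\widehat f_{tl}(X^{s\to m})\}.$$

**Decoded Proxy:**
$$\mathcal B^*(\widehat\phi)_{st}(j,l)=\log\frac{w_{jl}\,w_{mm}}{w_{jm}\,w_{ml}}.\tag{4}$$

**Comparison with related work.** Linearizing quadratic constraints and then diagonalizing is the method of van der Veen and Paulraj [22] for constant-modulus signals. Related factorizations appear in binary component decomposition [23] and in the hidden subset sum problem [24]. We prove that the method succeeds for dependent MRF samples at every temperature, which turns it into a backward map.

The steps after decoding use known techniques: constrained logistic regression [8], screening weights [6] and doubly robust odds ratios [25]. We include their analysis for completeness.

### 5.1 Convergence Rates

**Theorem 3.** *Let $X$ have any distribution on $[m]^p$ satisfying* (3), *and let $n\le\rho\sqrt p$. With probability at least $1-e^{-\rho^2p/8}$, decoding returns exactly the $n$ samples, up to order. It can be carried out deterministically in polynomial time.*

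**Corollary 2.** *Assume* (C-Sparsity) *and* (C-Width). *There is $C=C(\Lambda,m)$ such that the following holds for $C\log p\le n\le\rho\sqrt p$. Threshold* (4) *at $\lambda_n=C\sqrt{\log p/n}$. With probability at least $1-p^{-1}-e^{-\rho^2p/8}$, the result has no false edges and satisfies*
$$\|\widehat\theta-\theta^*\|_{q,E}\le2C\,k^{1/q}\sqrt{\frac{\log p}{n}}\qquad(1\le q\le\infty).$$

These are the bounds of Corollary 2 of [1] with the bias $\epsilon$ removed, and from the same input. More generally, in this range of $n$, any efficient estimator that uses the full sample can be simulated from $\widehat\phi$.

There is no conflict with [12, 13], whose reductions query the backward map at moment vectors of their own choosing. Theorem 3 uses the fact that $n\widehat\phi$ consists of exact counts from one small sample. For such tables, it shows that moments of order two suffice at every width. Unlike [14], it does not handle arbitrary approximate tables. We turn to those next.

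## 6 Discrete Markov Random Fields at Any Sample Size

**(C-Marginal)** Every singleton marginal is at least $\alpha>0$.

**(C-Dobrushin)** For some $g\in(0,1]$,
$$\max_s\sum_{t\ne s}|\theta^*_{st}|\le1-g\qquad\text{and}\qquad\max_{s<t}|\theta^*_{st}|\le\beta.$$

Let $Z=(\mathbf 1\{X_s=j\})_{s\in[p],\,j<m}$. Given edge parameters $\theta$ and positive singleton marginals $\pi$, there are unique node parameters that produce $\pi$. They depend smoothly on $(\theta,\pi)$, by standard exponential family theory and the implicit function theorem. Let $\Sigma(\theta,\pi)$ be the covariance of $Z$ in this model, and let $\Omega(\theta,\pi)$ be its inverse. We identify $(m-1)\times(m-1)$ blocks with edge blocks by padding with zeros.

Mean-field inversion [26] estimates $\theta_{st}$ by $-\Omega_{st}$. We correct it using
$$b(\theta,\pi)_{st}=\theta_{st}+\Omega(\theta,\pi)_{st}.$$

Suppose $\|\widehat\phi-\mu^*\|_\infty\le\delta$. Take $\widehat\pi_s(j)$ from $\widehat\phi$ for $j<m$, and define $\widehat\pi_s(m)$ by normalization. Let $S$ be the plug-in covariance of $Z$. As in CLIME [2], take row $i$ of $\widehat\Omega$ to be any $w$ with
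$$\|w\|_1\le C_1,\qquad\|Sw-e_i\|_\infty\le3C_1\delta,$$
where $C_1=C_1(\alpha)$ is the constant of Lemma 3.

**Corrected Mean-field Proxy:**
$$\mathcal B^*(\widehat\phi;\theta)_{st}=-\widehat\Omega_{st}+b(\theta,\widehat\pi)_{st}.\tag{5}$$

### 6.1 Convergence Rates

**Theorem 4.** *There are $c,C>0$, depending only on $\alpha$, such that the following hold for models satisfying* (C-Marginal) *and* (C-Dobrushin) *with $\beta\le cg^6$.*

*(A) Any two such models, with moments $\mu$ and $\mu'$, satisfy*
$$\|\theta-\theta'\|_{\infty,E}\le C\|\mu-\mu'\|_\infty.$$

*(B) For every table $\widehat\phi$ with $\|\widehat\phi-\mu^*\|_\infty\le\delta\le c$, the proxy* (5) *satisfies* (C-Contract) *with $\gamma=1/4$ and $\eta=C\delta$. At each $\theta$ allowed in* (C-Contract), *it can be evaluated to accuracy $\delta$, with failure probability $\zeta$, in time polynomial in $p$, $1/\delta$, $1/g$ and $\log(1/\zeta)$.*

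**Corollary 3.** *Assume* (C-Sparsity) *and the conditions of Theorem 4. There is $C'=C'(\alpha)$ such that the following holds for every $n\ge C'\log p$. Run* (1) *with the proxy* (5) *for $\lceil\log_2n\rceil$ steps. With probability at least $1-1/p$, the result has no false edges and satisfies*
$$\|\widehat\theta-\theta^*\|_{q,E}\le C'k^{1/q}\sqrt{\frac{\log p}{n}}\qquad(1\le q\le\infty).$$

**Comparison with related work.** The guarantees of [15, 16, 17] need bounded degree, and [16] also needs a known graph. Theorem 4 allows any degree, any signs and arbitrarily many short cycles.

For Ising models of large degree $d$ satisfying (C-Marginal), it covers
$$|J_{st}|\le\frac{1-O(d^{-1/6})}{d}.$$
This is asymptotic to the uniqueness threshold $\operatorname{atanh}(1/(d-1))$. Above that threshold, the related problem of recovering node parameters from their moments is NP-hard [12]. We do not know whether the condition $\beta\le cg^6$ can be dropped. It is automatic when the width is below a small constant.

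## References

[1] E. Yang, A. C. Lozano and P. Ravikumar. Elementary estimators for graphical models. NeurIPS, 2014.

[2] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

[3] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

[4] J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electron. J. Statist.*, 2015.

[5] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.

[6] M. Vuffray, S. Misra, A. Lokhov and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NeurIPS, 2016.

[7] A. Klivans and R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[8] S. Wu, S. Sanghavi and A. Dimakis. Sparse logistic regression learns all discrete pairwise graphical models. NeurIPS, 2019.

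[9] B. Wang, A. Sekhon and Y. Qi. A fast and scalable joint estimator for integrating additional knowledge in learning multiple related sparse Gaussian graphical models. arXiv:1806.00548.

[10] S. Fattahi and A. Gómez. Solution path of time-varying Markov random fields with discrete regularization. arXiv:2307.13750.

[11] S. Fattahi and S. Sojoudi. Graphical Lasso and thresholding: equivalence and closed-form solutions. *JMLR*, 2019.

[12] A. Montanari. Computational implications of reducing data to sufficient statistics. *Electron. J. Statist.*, 2015.

[13] G. Bresler, D. Gamarnik and D. Shah. Hardness of parameter estimation in graphical models. NeurIPS, 2014.

[14] A. Jayakumar, S. Shukla, M. Vuffray, A. Lokhov and S. Misra. Computationally sufficient statistics for Ising models. arXiv:2602.12449.

[15] J. Bento and A. Montanari. Which graphical models are difficult to learn? NeurIPS, 2009.

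[16] J. Haah, R. Kothari and E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. FOCS, 2022.

[17] L. Lewis, E. Tang and J. Wright. Learning the structure of open quantum systems. arXiv:2606.30358.

[18] N. Santhanam and M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.

[19] A. Kuk. Asymptotically unbiased estimation in generalized linear models with random effects. *JRSS B*, 1995.

[20] B. Jones and M. West. Covariance decomposition in undirected Gaussian graphical models. *Biometrika*, 2005.

[21] J. Jin, C.-H. Zhang and Q. Zhang. Optimality of graphlet screening in high dimensional variable selection. *JMLR*, 2014.

[22] A.-J. van der Veen and A. Paulraj. An analytical constant modulus algorithm. *IEEE Trans. Signal Process.*, 1996.

[23] R. Kueng and J. Tropp. Binary component decomposition, Part I. *SIAM J. Math. Data Sci.*, 2021.

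[24] J.-S. Coron and A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO, 2020.

[25] E. Tchetgen Tchetgen, J. Robins and A. Rotnitzky. On doubly robust estimation in a semiparametric odds ratio model. *Biometrika*, 2010.

[26] H. Kappen and F. Rodríguez. Efficient learning in Boltzmann machines using linear response theory. *Neural Comput.*, 1998.

[27] D. Weitz. Counting independent sets up to the tree threshold. STOC, 2006.

[28] D. Gamarnik and D. Katz. Correlation decay and deterministic FPTAS for counting colorings of a graph. *J. Discrete Algorithms*, 2012.

[29] R. Bubley and M. Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. FOCS, 1997.

# Appendix

## A Proof of Theorem 1

We show by induction that $|\theta^i_{st}|\le|\theta^*_{st}|$ for all pairs and that $\|\theta^i-\theta^*\|_{\infty,E}\le2\lambda_i$. Both hold for $i=0$.

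Given them, (C-Contract) places $\bar\theta=\mathcal B^*(\widehat\phi;\theta^i)$ within $\eta+2\gamma\lambda_i=\lambda_{i+1}$ of $\theta^*$. Therefore
$$|\theta^{i+1}_{st}|=(|\bar\theta_{st}|-\lambda_{i+1})_+\le|\theta^*_{st}|.$$
Thresholding moves each block by at most $\lambda_{i+1}$, which completes the induction.

The final error is thus supported on the $k$ true edges and is at most $2\lambda_T$ on each. This gives (A) and (B). The bound on $\lambda_T$ follows by summing the recursion. ∎

## B Useful Lemmas

**Lemma 1.** *Assume* (C-Eigen), *and put $D=d!\,\kappa^{2d+1}$. If $j\ne i$ and $\Theta^*_{ij}\ne0$, there is a sequence $i=i_0,\dots,i_\ell=j$ with $\ell\le d$ and*
$$\prod_{a=1}^\ell\frac{|\Sigma^*_{i_{a-1}i_a}|}{\kappa}\ge\frac{|\Theta^*_{ij}|}{D}.$$

*Proof.* Let $T$ be the support of row $i$ of $\Theta^*$, and let $M=\Sigma^*_{TT}$. Since $M\Theta^*_{T,i}=e_i$, we have $\Theta^*_{ij}=(M^{-1})_{ij}$. Expand the cofactor and group the permutations by the path they contain from $i$ to $j$:
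$$(M^{-1})_{ij}=\sum_{P=(i_0,\dots,i_\ell)}(-1)^\ell\,\frac{\det M_{T\setminus P,T\setminus P}}{\det M}\prod_{a=1}^\ell M_{i_{a-1}i_a}.$$
The sum runs over the self-avoiding paths from $i$ to $j$ in $T$, of which there are at most $d!$. By Jacobi's identity, the ratio of determinants equals $\det\big((M^{-1})_{PP}\big)\le\kappa^{\ell+1}$. The largest term gives the claim. ∎

In the remaining lemmas, constants depend only on $\alpha$; note that $m\le1/\alpha$. The indices $i,i',a,b$ range over the coordinates of $Z$. We write $\chi_{ia}$, $\chi_{iab}$, and so on for joint cumulants.

**Lemma 2.** *Suppose the edge parameters satisfy* (C-Dobrushin), *and let the node parameters be arbitrary. For all $i$, and all $i'$ belonging to a different node,*
$$\sum_a|\chi_{ia}|\le\frac Cg,\qquad\sum_{a,b}|\chi_{iab}|\le\frac C{g^3},\qquad\sum_a|\chi_{ii'a}|\le\frac{C\beta}{g^3},\qquad\sum_{a,b}|\chi_{ii'ab}|\le\frac{C\beta}{g^5}.$$

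*Proof.* We run the cavity recursion of [27, 28] in an algebra of power series. Tilt the model by $e^{\langle z,Z\rangle}$, and put $z_u(m)=0$. For a Taylor series $f=\sum_\nu f_\nu z^\nu$, define the submultiplicative norm $\|f\|=\sum_\nu|f_\nu|r^{|\nu|}$. Let
$$y_u^{jj'}(z)=\log\frac{\mathbb P_z(X_u=j)}{\mathbb P_z(X_u=j')}-\log\frac{\mathbb P_0(X_u=j)}{\mathbb P_0(X_u=j')}.$$
Set $\sigma=g/(2C_*)$, $r=g\sigma/4$ and $N=4\beta/g$, for an absolute constant $C_*\ge5$ fixed below. We claim that
$$\|y_u^{jj'}\|\le\sigma,\qquad\|\partial_{z_v(l)}y_u^{jj'}\|\le N\quad(v\ne u).\tag{6}$$
We argue by induction on the number of nodes, simultaneously for all node parameters.

*The recursion.* Delete $u$. Conditioning on $X_u=j$ adds the field $\theta_{uw}(j,\cdot)$ at every other node $w$. Change these fields from $j'$ to $j$ one node at a time, and telescope the partition functions. This gives
$$y_u^{jj'}=z_u(j)-z_u(j')+\sum_{w\ne u}\Psi_w,\qquad\Psi_w=\log\frac{\sum_ha_he^{Y_h}}{\sum_ha'_he^{Y_h}}.\tag{7}$$
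Here $Y_h=y_w^{hm}$ is computed in a model without $u$, in which the node parameters other than that of $w$ have been shifted. If $q$ is the marginal of $w$ in that model at $z=0$, then $a$ and $a'$ are the probability vectors
$$a_h\propto q_he^{\theta_{uw}(j,h)},\qquad a'_h\propto q_he^{\theta_{uw}(j',h)}.$$
For a single node the sum in (7) is empty, which gives the base case.

*Bounding one term.* The total variation distance $\tau$ between $a$ and $a'$ is at most $|\theta_{uw}|$. Indeed, along the exponential path joining them, the probability of an event has derivative equal to the covariance of its indicator with a function of oscillation at most $4|\theta_{uw}|$. That covariance is at most $|\theta_{uw}|$ in absolute value.

Write $a-a'=\tau(x-x')$ with probability vectors $x,x'$. Then $\Psi_w=\log(1+V)$, where
$$V=\tau\sum_{h,h'}x_hx'_{h'}\,\frac{e^{Y_h-Y_{h'}}-1}{\sum_la'_le^{Y_l-Y_{h'}}}.$$
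By induction, $\|Y_h-Y_{h'}\|\le\sigma\le1/10$. Each denominator is therefore within $e^\sigma-1$ of $1$. For any partial derivative $\partial$, put $N_w=\max_{h,h'}\|\partial(Y_h-Y_{h'})\|$. Then
$$\|V\|\le\tau\,\frac{e^\sigma-1}{2-e^\sigma},\qquad\|\partial V\|\le\tau N_w\,\frac{e^\sigma}{(2-e^\sigma)^2}.$$
Passing to $\log(1+V)$ costs a factor of at most $(1-\|V\|)^{-1}$ in both bounds. So for a suitable absolute $C_*$,
$$\|\Psi_w\|\le(1+C_*\sigma)|\theta_{uw}|\,\sigma,\qquad\|\partial\Psi_w\|\le(1+C_*\sigma)|\theta_{uw}|\,N_w.$$

*Closing the induction.* Since $(1+C_*\sigma)(1-g)\le1-g/2$, equation (7) gives
$$\|y_u^{jj'}\|\le2r+(1-g/2)\sigma=\sigma.$$
Now take $\partial=\partial_{z_v(l)}$ with $v\ne u$. For $w\ne v$, induction gives $N_w\le N$. For $w=v$ we have $N_v\le1$, because the log odds at $v$ depend on $z_v$ only through the linear term in (7). Hence
$$\|\partial y_u^{jj'}\|\le2\beta+(1-g/2)N=N.$$
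This proves (6).

*Passing to cumulants.* For $i=(u,j)$, let
$$P_i(z)=\mathbb E_zZ_i=\frac{\pi_u(j)}{\sum_l\pi_u(l)e^{y_u^{lj}}}.$$
By (6), $\|P_i-P_i(0)\|\le C\sigma$ and $\|\partial_{i'}P_i\|\le CN$. The cumulants are the derivatives of $P_i$ at zero. For any series $f$,
$$\sum_{a_1,\dots,a_\ell}|\partial_{a_1}\cdots\partial_{a_\ell}f(0)|\le\ell!\,r^{-\ell}\|f\|.$$
Applying this with $\ell=1,2$ to $P_i-P_i(0)$ and to $\partial_{i'}P_i$ gives the four bounds. ∎

Let $\mathcal K$ be the convex set of pairs $(\theta,\pi)$ such that $\theta$ satisfies (C-Dobrushin) and every $\pi_s(j)$ is at least $\alpha/2$.

**Lemma 3.** *Suppose $\beta\le cg^3$. On $\mathcal K$ we have $|||\Omega|||\le C_1$, and every entry of $\Omega$ outside its diagonal blocks is at most $C\beta/g^3$ in absolute value.*

*Proof.* Fix a node $u$. Let $M(z)$ and $\Gamma(z)$ be the mean and covariance of $Z_{-u}$ in the model with $u$ deleted and the field $z$ added. By Lemma 2,
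$$|||\Gamma(z)|||\le C/g,\qquad|||\Gamma(z)-\Gamma(z')|||\le C\|z-z'\|_\infty/g^3.\tag{8}$$
By symmetry, the same bounds hold for column sums.

Conditioning on $X_u=l$ corresponds to the field $z^l=(\theta_{uw}(l,\cdot))_{w\ne u}$. It satisfies $\|z^l\|_1\le C$ and $\|z^l\|_\infty\le4\beta$, and $z^m=0$. Let $F$ be the matrix with columns
$$Fe_l=M(z^l)-M(0)=\int_0^1\Gamma(tz^l)z^l\,dt,\qquad l<m.$$
These columns have $\ell_1$ norm at most $C/g$. By the law of total covariance,
$$\Sigma_{-u,u}=F\Sigma_{uu},\qquad\Sigma_{-u,-u}=\sum_{l\le m}\pi_u(l)\Gamma(z^l)+F\Sigma_{uu}F^\top.$$

For $j<m$, let $x$ have $u$-block $\Sigma_{uu}^{-1}e_j$ and remaining part $-z^j$. Then $\|x\|_1\le C$, because $\pi_u\ge\alpha/2$. The vector $\Sigma x-e_{(u,j)}$ has $u$-block $-\Sigma_{uu}F^\top z^j$, and its remaining part is
$$\Big(Fe_j-\sum_l\pi_u(l)\Gamma(z^l)z^j\Big)-F\Sigma_{uu}F^\top z^j.$$
By (8), the bracket has $\ell_1$ norm at most $C\beta/g^3$. Also $\|F^\top z^j\|_\infty\le C\beta/g$. Thus $\|\Sigma x-e_{(u,j)}\|_1\le C\beta/g^3$.

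Collect the vectors $x$ as the columns of a matrix $Q$. Then $\Sigma Q=I+H$, where $H$ has absolute column sums at most $C\beta/g^3\le1/2$. Hence $\Omega=Q(I+H)^{-1}$ has bounded column sums, and by symmetry bounded row sums. Finally, $\Omega=Q-\Omega H$, and the entries of $Q$ outside its diagonal blocks are at most $4\beta$. ∎

**Lemma 4.** *Suppose $\beta\le cg^6$. On $\mathcal K$,*
$$\|b(\theta,\pi)-b(\theta',\pi')\|_{\infty,E}\le\tfrac14\max\{\|\theta-\theta'\|_{\infty,E},\ \|\pi-\pi'\|_\infty\}.$$

*Proof.* Differentiate along a segment in $\mathcal K$ whose velocity $(\Delta,\dot\pi)$ satisfies $\|\Delta\|_{\infty,E}\le1$ and $\|\dot\pi\|_\infty\le1$. Regard $\Delta$ as a symmetric matrix with zero diagonal blocks. Its entries are at most $4$.

Put $\bar Z=Z-\mathbb EZ$. The derivative of the log density has the form $\frac12\bar Z^\top\Delta\bar Z+\xi^\top\bar Z+\text{const}$ for some vector $\xi$. Consequently
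$$\dot\pi_i=(\Sigma\xi)_i+\tfrac12\sum_{a,b}\Delta_{ab}\chi_{iab}.$$
Lemmas 2 and 3 then give $\|\xi\|_\infty\le C/g^3$. Expressing fourth moments through cumulants gives
$$\dot\Sigma=\Sigma\Delta\Sigma+E,\qquad E_{ii'}=\sum_a\xi_a\chi_{ii'a}+\tfrac12\sum_{a,b}\Delta_{ab}\chi_{ii'ab}.$$

Outside the diagonal blocks, Lemma 2 gives $|E_{ii'}|\le C\beta/g^6$. A diagonal block of $\Sigma$ equals $\operatorname{diag}(\pi_s)-\pi_s\pi_s^\top$, restricted to $j<m$. So inside these blocks,
$$|E_{ii'}|\le3+|(\Sigma\Delta\Sigma)_{ii'}|\le C/g^2.$$

The derivative of $b$ consists of the off-diagonal blocks of $\Delta+\dot\Omega=-\Omega E\Omega$. Consider an entry $\sum_{a,b}\Omega_{ia}E_{ab}\Omega_{bi'}$ with $i$ and $i'$ at different nodes.

- The terms with $a,b$ at different nodes contribute at most $C_1^2\cdot C\beta/g^6$.
- If $a,b$ are at the same node, then $\Omega_{ia}$ or $\Omega_{bi'}$ lies outside the diagonal blocks. By Lemma 3, these terms contribute at most $2mC_1(C\beta/g^3)(C/g^2)$.

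The total is at most $C\beta/g^6$, which is at most $1/4$ when $c$ is small. Integrating along the segment proves the lemma. ∎

## C Proof of Theorem 2 and Corollary 1

We drop the stars on $\Sigma$ and $\Theta$.

**The sets $N_i$ are small.** If $|S_{ij}|>2\delta$, then $|S_{ij}|\le2|\Sigma_{ij}|$. Since $\sum_j\Sigma_{ij}^2\le\kappa^2$, the nonnegative matrix $W/(8\kappa^2)$ has row sums at most $1/2$. Its Neumann series therefore converges. The matrix $R$ is nonnegative, has row sums at most $2$, and satisfies $R_{ii}\ge1$.

It follows that $i\in N_i$ and $|N_i|\le1/(2\kappa\delta)$. Hence $(S-\Sigma)_{N_iN_i}$ has spectral norm at most $1/(2\kappa)$. So $S_{N_iN_i}$ is invertible, and its inverse has spectral norm at most $2\kappa$.

**They miss only weak edges.** Suppose $j\ne i$ and $|\Theta_{ij}|>3D\delta$, and take the path of Lemma 1. Every factor in that lemma is at most one, so each step $(a,b)$ of the path has $|\Sigma_{ab}|>3\delta$. Then $|S_{ab}|>2\delta$ and $|S_{ab}|\ge\frac23|\Sigma_{ab}|$, which gives
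$$\frac{W_{ab}}{8\kappa^2}\ge\frac1{18}\Big(\frac{\Sigma_{ab}}{\kappa}\Big)^2.$$
Keeping only this path in the Neumann series gives $R_{ij}\ge18^{-d}\Theta_{ij}^2/D^2$.

Put $L=4\kappa18^dD^2$. We conclude that
$$j\notin N_i\quad\Longrightarrow\quad\Theta_{ij}^2\le\max\{9D^2\delta^2,L\delta\}=L\delta.$$

**The rows of $U$.** Let $u$ and $\theta$ be row $i$ of $U$ and of $\Theta$, and write $N=N_i$. Note that $\|\theta\|_1\le\kappa\sqrt{d+1}$ and $\|\theta_{N^c}\|_2\le\sqrt{dL\delta}$. From $\Sigma\theta=e_i$,
$$u_N-\theta_N=S_{NN}^{-1}\big[(\Sigma-S)_{NN}\theta_N+\Sigma_{NN^c}\theta_{N^c}\big].$$
Therefore
$$\|u_N-\theta_N\|_2\le2\kappa\big(\sqrt{|N|}\,\delta\|\theta\|_1+\kappa\sqrt{dL\delta}\big)\le4\kappa^2\sqrt{dL\delta}.$$
This yields
$$\|u-\theta\|_2\le5\kappa^2\sqrt{dL\delta},\qquad\|u\|_1\le\|\theta\|_1+\sqrt{|N|}\,\|u_N-\theta_N\|_2\le5\kappa^2\sqrt{dL}.$$

**The two corrections.** For any matrix $V$,
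$$V+V^\top-VSV^\top-\Theta=-(V-\Theta)\Sigma(V-\Theta)^\top-V(S-\Sigma)V^\top.\tag{9}$$
Taking $V=U$ gives $\|\bar\Theta-\Theta\|_\infty\le25(\kappa+1)\kappa^4dL\delta\le K\delta$.

As in Appendix A, it follows that $|\widetilde\Theta_{ij}|\le|\Theta_{ij}|$ and $\|\widetilde\Theta-\Theta\|_\infty\le2K\delta$. Now take $V=\widetilde\Theta$ in (9). The first term on the right has entries at most $4\kappa(d+1)K^2\delta^2$. Replacing $\widetilde\Theta$ by $\Theta$ in the second term changes each entry by at most
$$2\delta\,|||\Theta|||\;|||\widetilde\Theta-\Theta|||\le4\kappa(d+1)^{3/2}K\delta^2.$$
These two bounds sum to at most $16\kappa dK^2\delta^2$, which proves Theorem 2.

**Corollary 1.** Both $X$ and $\Theta X$ are centered Gaussian vectors with variances at most $\kappa$. Bernstein's inequality and a union bound show that $\|S-\Sigma\|_\infty\le\delta$ and $\|\Theta(S-\Sigma)\Theta\|_\infty\le\delta$, with probability at least $1-2p^{-2}$.

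The sample size condition says that $16\kappa dK^2\delta\le1$. So Theorem 2 applies and gives $\|\mathcal B^*(S)-\Theta\|_\infty\le2\delta$. Apply Theorem 1 with $\gamma=0$ and $\eta=2\delta$. ∎

## D Proof of Theorem 3 and Corollary 2

**Only diagonal solutions survive.** Let $b_s\in\{0,1\}^n$ be column $(s,1)$ of $Y$. Consider the equations
$$b_s^\top M(\mathbf 1-b_s)=0,\qquad s\in[p],\tag{10}$$
in a symmetric matrix $M$. Every diagonal matrix solves them. Let $\mathcal L_s$ be the space of symmetric matrices with zero diagonal that solve the first $s$ equations.

Condition on $b_1,\dots,b_{s-1}$. The entries of $b_s$ remain independent. By (3), each takes each of the values $0$ and $1$ with probability at least $\rho$.

Suppose $\mathcal L_{s-1}$ contains a matrix $M$ with $M_{ii'}\ne0$. Condition further on all entries of $b_s$ except $i$ and $i'$. The left side of (10) has mixed second difference $-2M_{ii'}$ in those two entries, so it is nonzero for at least one of their four joint values. Thus the dimension drops at step $s$ with conditional probability at least $\rho^2$.

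Since $\dim\mathcal L_0<n^2/2\le\rho^2p/2$, Chernoff's bound gives
$$\mathbb P(\mathcal L_p\ne\{0\})\le\mathbb P\big(\mathrm{Bin}(p,\rho^2)\le\rho^2p/2\big)\le e^{-\rho^2p/8}.$$
From now on assume $\mathcal L_p=\{0\}$. The solutions of (10) are then exactly the diagonal matrices.

**The decoder is correct.** If $a^\top Y=0$, then $aa^\top$ solves (10), so $a$ has at most one nonzero entry. No row of $Y$ vanishes, so $a=0$. Hence $Y$ and $G$ have rank $n$.

It follows that $G_{\mathcal I,\cdot}=HY$, where $H=(Y_{\cdot,\mathcal I})^\top$ is invertible. In particular, $y_s=Hb_s$ and $y'_s=H(\mathbf 1-b_s)$. The solutions in step 2 are therefore the matrices $M=H^{-\top}DH^{-1}$ with $D$ diagonal. Since $G_{\mathcal I\mathcal I}=HH^\top$,
$$MG_{\mathcal I\mathcal I}=H^{-\top}DH^\top.$$
When $D$ has distinct entries, the eigenvectors are the multiples of $v_i=H^{-\top}e_i$. Finally, $v_i^\top G_{\mathcal I,\cdot}$ is row $i$ of $Y$.

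**Running time.** Compute a rational basis $M_1,\dots,M_n$ of the solution space, and put $M(t)=\sum_lt^{l-1}M_l$. Two different diagonal entries of the corresponding $D(t)$ differ by a nonzero polynomial in $t$ of degree less than $n$. Hence some $t\in\{1,\dots,n^3\}$ gives distinct eigenvalues. They are rational, because $D(t)=H^\top M(t)H$. All steps can therefore be done exactly in polynomial time. This proves Theorem 3.

**Corollary 2.** A uniformly random reordering of the true sample is again i.i.d. It therefore suffices to analyze (4) on an i.i.d. sample. Put $\varepsilon=\sqrt{\log p/n}$. Constants now depend on $\Lambda$ and $m$.

The regression for $(s,j)$ uses the loss
$$\mathbf 1\{x_s\in\{j,m\}\}\log(1+e^{f(x)})-\mathbf 1\{x_s=j\}f(x),$$
and it is enough to minimize its empirical mean to accuracy $\varepsilon$. The true $f_{sj}$ is feasible. The loss is bounded and Lipschitz in $f(x)$. The feasible class is a fixed multiple of the convex hull of at most $2pm$ bounded functions.

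Symmetrization, contraction, Massart's lemma and the bounded differences inequality now bound the uniform deviation of the empirical loss by $C\varepsilon$. This holds for all $(s,j)$ with probability at least $1-1/(2p)$.

Given $x_{-s}$, the expected loss is minimized at $f_{sj}(x)$. Its second derivative is bounded below on the feasible range. Hence
$$\mathbb E(\widehat f_{sj}-f_{sj})^2\le C\varepsilon.\tag{11}$$

Condition on the first half of the sample, and fix $s<t$. Define
$$U_j=(f_{sj}-\widehat f_{sj})(X^{t\to m}),\qquad V_l=(f_{tl}-\widehat f_{tl})(X^{s\to m}).$$
These are bounded functions of the coordinates other than $s$ and $t$, and $U_m=V_m=0$. Let $\mathbb E'$ denote expectation given $X_s=X_t=m$, an event of probability at least $\rho^2$. By (11), $\mathbb E'U_j^2$ and $\mathbb E'V_l^2$ are at most $C\varepsilon$.

The form of the density gives
$$\mathbb Ew_{jl}=\mathbb P(X_s=X_t=m)\,e^{\theta^*_{st}(j,l)}\,\mathbb E'e^{U_j+V_l}.$$
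Consequently
$$\log\frac{\mathbb Ew_{jl}\,\mathbb Ew_{mm}}{\mathbb Ew_{jm}\,\mathbb Ew_{ml}}-\theta^*_{st}(j,l)=\log\frac{\mathbb E'e^{U_j+V_l}}{\mathbb E'e^{U_j}\,\mathbb E'e^{V_l}}.$$
The ratio on the right is bounded away from zero. It differs from one by at most $C|\mathrm{Cov}'(e^{U_j},e^{V_l})|$, which is at most $C\varepsilon$ by Cauchy–Schwarz.

Each $w_{jl}$ averages bounded independent terms whose mean is bounded below. For $n\ge C\log p$, Hoeffding's inequality gives $|\log w_{jl}-\log\mathbb Ew_{jl}|\le C\varepsilon$ for all pairs and cells, with probability at least $1-1/(2p)$. So (4) has error at most $C\varepsilon$, and Theorem 1 applies with $\gamma=0$. ∎

## E Proof of Theorem 4 and Corollary 3

**Part (A).** We have $\Omega-\Omega'=\Omega(\Sigma'-\Sigma)\Omega'$ and $\|\Sigma-\Sigma'\|_\infty\le3\|\mu-\mu'\|_\infty$. Since $\theta_{st}=b(\theta,\pi)_{st}-\Omega_{st}$, Lemmas 3 and 4 give
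$$\|\theta-\theta'\|_{\infty,E}\le\big(3C_1^2+\tfrac14\big)\|\mu-\mu'\|_\infty+\tfrac14\|\theta-\theta'\|_{\infty,E}.$$
Rearranging proves (A).

**Part (B), accuracy.** Let $\pi^*$, $\Sigma^*$ and $\Omega^*$ refer to the true model. We have $\|\widehat\pi-\pi^*\|_\infty\le m\delta\le\alpha/2$ for small $c$, and $\|S-\Sigma^*\|_\infty\le3\delta$. By Lemma 3, each row of $\Omega^*$ is feasible in the definition of $\widehat\Omega$. Any feasible $w$ satisfies
$$\|w-\Omega^*e_i\|_\infty=\|\Omega^*(\Sigma^*w-e_i)\|_\infty\le6C_1^2\delta.$$

If $|\theta_{st}|\le|\theta^*_{st}|$ for all pairs, then $(\theta,\widehat\pi)\in\mathcal K$. Moreover,
$$\mathcal B^*(\widehat\phi;\theta)_{st}-\theta^*_{st}=(\Omega^*-\widehat\Omega)_{st}+b(\theta,\widehat\pi)_{st}-b(\theta^*,\pi^*)_{st}.$$
By Lemma 4, this has norm at most $C\delta+\frac14\|\theta-\theta^*\|_{\infty,E}$, which is (C-Contract).

**Part (B), computation.** The matrix $\widehat\Omega$ is found by linear programming. It remains to approximate $\Omega(\theta,\widehat\pi)$.

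The required node parameters $h$ minimize the convex function $A(\theta,h)-\langle h,\widehat\pi\rangle$. Each conditional log odds differs from the corresponding entry of $h$ by at most $4$. The minimizer therefore lies in the box $\|h\|_\infty\le4+\log(2/\alpha)$.

On this box, conditioning on all nodes but one gives $\mathrm{Var}(\xi^\top Z)\ge c\|\xi\|_\infty^2$. So the Hessian has eigenvalues between $c/p$ and $Cp$. Projected gradient descent then contracts by a factor $1-1/\mathrm{poly}(p)$ per step. It reaches any inverse-polynomial accuracy when given gradients of inverse-polynomial accuracy.

By the total variation bound in the proof of Lemma 2, the influence of $t$ on $s$ is at most $|\theta_{st}|$, for every $h$. These influences sum to at most $1-g$. Path coupling [29] therefore shows that the Gibbs sampler comes within total variation distance $\varepsilon$ of the model in $O(g^{-1}p\log(p/\varepsilon))$ steps. Sampling thus supplies the gradients and the final covariance matrix in polynomial time.

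The covariance is Lipschitz in $h$ by Lemma 2, and $|||\Omega(\theta,\widehat\pi)|||\le C_1$. Hence an entrywise accuracy of $\delta/\mathrm{poly}(p)$ in the covariance yields accuracy $\delta$ in its inverse.

**Corollary 3.** By Hoeffding's inequality, $\|\widehat\phi-\mu^*\|_\infty\le\delta:=C\sqrt{\log p/n}$ with probability at least $1-1/(2p)$. The sample size condition ensures $\delta\le c$.

Take $T=\lceil\log_2n\rceil$, $\lambda_0=1$ and $\zeta=1/(2pT)$. Increase $\eta$ by $\delta$ to cover the evaluation error. The proof of Theorem 1 uses (C-Contract) only at the iterates, so it applies whenever all $T$ evaluations succeed. It gives $\lambda_T\le2\eta+1/n=O(\sqrt{\log p/n})$, and the stated bounds follow. ∎
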